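\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm,dsfont}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\defn}{\coloneqq}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\data}{\mathsf{data}}
\newcommand{\train}{\mathsf{train}}
\newcommand{\veps}{\varepsilon}
\newcommand{\setc}{\mathrm{c}}
\newcommand{\numpf}[2]{\overset{(\mathrm{#1})}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{Jumping the Queue: A Short Proof of the Sampling Guarantee\\ for Diffusion Language Models}
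\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion language model saves iterations by drawing several tokens at once, at the price of ignoring their dependence. \citet{li2025breaking} bounded the resulting Kullback--Leibler (KL) error in terms of the sequence length $L$, the largest batch size $s_{\max}$, and the mutual information between each token and the others. Their recursive proof was later replaced by arguments that compute the error exactly from an averaged information profile and then estimate the formula. We show that a single coupling suffices. Place the tokens in a random queue and move one of them forward by $s_{\max}-1$ places, cyclically. The queue remains uniform, and unless the token wraps around, everything still ahead of it was visible to the parallel sampler. The probability of wrapping around, $(s_{\max}-1)/L$, is the constant in the theorem. This proves the bound for every data distribution, schedule and mask predictor, with the best possible constant. The same move gives the matching lower bound.
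\end{abstract}

\medskip
\noindent\textbf{Keywords:} masked diffusion, parallel sampling, mutual information, coupling, random permutation

\tableofcontents

\section{Introduction}

An autoregressive model generates a sequence of $L$ tokens through the chain rule
\[
p(x)=\prod_{i=1}^L p\big(x^{(i)}\mid x^{(1)},\dots,x^{(i-1)}\big),
\]
which is exact but takes $L$ iterations. A masked diffusion model \citep{austin2021,sahoo2024,shi2024} fills the positions in $T\le L$ random batches. Tokens in the same batch do not see one another, so the output is in general biased even when every conditional distribution has been learned perfectly.

The main theorem of \citet[Theorem~1]{li2025breaking} controls this bias. If no batch has more than $s_{\max}$ tokens, the expected KL error is at most
\begin{align}\label{eq:li-cai}
\frac{2^{\lceil\log_2 s_{\max}\rceil}-1}{L}\sum_{i=1}^L I(X^{(i)};X^{(-i)})+\veps_\train,
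\end{align}
where $X\sim p_\data$ and $\veps_\train$ is the excess training loss. Their proof halves the batches repeatedly. \citet{lavenant2025} and \citet{chen2025} independently found a shorter route, the simplest we know of in the literature. They identify the error with the error of a Riemann sum for an \emph{information profile} of the data, and use the monotonicity of that profile to estimate it.

The bound itself involves only one feature of the schedule and none of the intermediate values of the profile. This suggests a question:
\begin{center}
\textit{Can the bound be seen directly, without first computing the error?}
\end{center}

\paragraph{Main contributions.}
We give such a proof. A token drawn in parallel misses at most $s_{\max}-1$ of the tokens it would have seen in sequential sampling. It is therefore at least as well informed as if it had been drawn sequentially, $s_{\max}-1$ turns earlier. But its turn is uniformly distributed, so a cyclic shift of the turn changes nothing on average. A loss can occur only when the shift wraps around, which has probability $(s_{\max}-1)/L$.

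Written out, this argument is the single line \eqref{eq:key}. It uses only that mutual information is nonnegative and grows when more variables are observed. The proof of the main theorem is contained in Sections~\ref{sec:prep} and~\ref{sec:proof-main}, and it attains the sharp constant already obtained by \citet{lavenant2025}.

The move has two further uses, neither of which is needed for the main theorem. It proves the refined upper and lower bounds of \citet[Theorem~2]{li2025breaking}, with a necessary correction to one constant (Theorem~\ref{thm:lower}). It also applies when different positions follow different unmasking schedules (Remark~\ref{rem:nonuniform}).

\subsection{Other related work}

\paragraph{Theory for parallel unmasking.}
Schedules adapted to the dependence in the data are studied by \citet{chen2025}, \citet{lavenant2025}, \citet{zhao2026} and \citet{wainwright2026}. For an entropy-based decoder, \citet{cai2026} work with a random permutation and bound the error one token at a time. We share that viewpoint. The broader principle that random conditioning weakens dependence is the pinning lemma \citep{montanari2008,raghavendra2012}, applied to parallel sampling by \citet{anari2024}.

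\paragraph{Random orders.}
Averaging the chain rule over a random order underlies any-order autoregressive training \citep{uria2014}. Removing one element of a random permutation and reinserting it elsewhere is a familiar device, used for instance in the analysis of online matching by \citet{birnbaum2008}. Our contribution is the observation that one cyclic reinsertion proves \eqref{eq:li-cai}. We are not aware of an earlier proof along these lines.

\subsection{Notation}
Write $[n]\defn\{1,\dots,n\}$, and let $\bX$ be a finite vocabulary.\footnote{The proofs are unchanged for a countable vocabulary, provided that each $I(X^{(i)};X^{(-i)})$ is finite.} For $x\in\bX^L$ and $S\subseteq[L]$, put $x^S\defn(x^{(i)})_{i\in S}$ and $x^{(-i)}\defn x^{[L]\setminus\{i\}}$. The law of a random variable $Z$ is $p_Z$, and $I(\cdot\,;\cdot)$ is mutual information. When a random set appears inside an information quantity, the quantity is evaluated at the realized set, and $\bE$ averages over the set.

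\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{li2025breaking}.

\paragraph{Forward process.}
A \emph{mask size schedule} consists of positive integers $s_1,\dots,s_T$ with sum $L$. Let $(D_1,\dots,D_T)$ be a uniformly random ordered partition of $[L]$ into \emph{batches} of sizes $|D_t|=s_t$. Put $M_t\defn D_1\cup\dots\cup D_t$ and $M\defn(M_1,\dots,M_T)$. Independently of $M$, draw $X_0\sim p_\data$, which we abbreviate to $X$. At time $t$ the positions in $M_t$ are masked, and $X^{M_t^\setc}$ remains visible.

\paragraph{Training.}
A \emph{mask predictor} $\wh p$ supplies a distribution $\wh p_i(\cdot\mid x^S)$ on $\bX$ for each visible set $S$, context $x^S$ and position $i\notin S$. Its loss is
\[
\mathcal L(\wh p\,)\defn-\bE\bigg[\frac{L}{|M_\tau|}\sum_{i\in M_\tau}\log\wh p_i\big(X^{(i)}\mid X^{M_\tau^\setc}\big)\bigg],
\]
where $\tau$ is independent of $(X,M)$ and $\bP\{\tau=t\}=s_t/L$. This cross-entropy is minimized by the true conditionals $p_i^\star(\cdot\mid x^S)\defn\bP\{X^{(i)}=\cdot\mid X^S=x^S\}$.

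\paragraph{Sampling procedure.}
The sampler draws $M$ and starts with every position masked. For $t=T,\dots,1$, it fills the batch $D_t$ by drawing
\begin{align}\label{eq:sampling}
Y_0^{(i)}\sim\wh p_i\big(\cdot\mid Y_0^{M_t^\setc}\big)\qquad\text{independently for }i\in D_t.
\end{align}
The completed sequence $Y_0$ is the output.

\section{Main results}\label{sec:results}

The predictor enters the bounds only through its excess loss.

\begin{definition}\label{def:train}
The training error of $\wh p$ is $\veps_\train\defn\mathcal L(\wh p\,)-\mathcal L(p^\star)\in[0,\infty]$.
\end{definition}

\subsection{Sampling error upper bound}

\begin{theorem}\label{thm:main}
Let the data distribution, the mask predictor and the schedule be arbitrary, and put $s_{\max}\defn\max_t s_t$. Then
\begin{align}\label{eq:main}
\bE_M\big[\KL(p_{X_0}\parallel p_{Y_0\mid M})\big]\le\frac{s_{\max}-1}{L}\sum_{i=1}^L I(X^{(i)};X^{(-i)})+\veps_\train.
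\end{align}
\end{theorem}

Since $s_{\max}\le2^{\lceil\log_2s_{\max}\rceil}$, this implies \eqref{eq:li-cai}. Section~\ref{sec:example} gives a case of equality. The $1/T$ rate for balanced schedules follows by substitution.

\begin{corollary}
If $s_{\max}\le\lceil C_1L/T\rceil$, then
\[
\bE_M\big[\KL(p_{X_0}\parallel p_{Y_0\mid M})\big]\le\frac{C_1}{T}\sum_{i=1}^L I(X^{(i)};X^{(-i)})+\veps_\train.
\]
\end{corollary}

\paragraph{Comparison with prior work.}
All the proofs, including ours, begin by expanding the KL divergence and separating $\veps_\train$, as \citet{li2025breaking} did. They differ in how the remainder is bounded.

\citet{li2025breaking} introduce a sampler with batches of half the size, derive a recursion for the worst-case error, and iterate it. \citet[Section~4]{lavenant2025} introduce the profile $f(k)$, the expected conditional log-likelihood of a random token given $k$ random others. They then
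\begin{enumerate}
\item[(a)] prove that $f$ is increasing and identify $f(L-1)-f(0)$;
\item[(b)] use symmetry within the batches to express the error as the difference between $\sum_k f(k)$ and a left Riemann sum;
\item[(c)] rewrite that difference in terms of the increments of $f$, bound the weights, and telescope.
\end{enumerate}
\citet{chen2025} likewise deduce \eqref{eq:li-cai} in a few lines once the formula (b) has been proved, with monotonicity supplied by Han's inequality.

Our proof replaces the profile and the steps (a)--(c) by one bijection and one set inclusion. It never compares one token with another, and the estimate involves no sum over batches, context sizes or scales. The profile does yield more than Theorem~\ref{thm:main}, namely the exact error of each schedule, which is what one needs in order to optimize the schedule.

\subsection{Sampling error lower bound}

Matching bounds require a finer measure of dependence. For $m\in[L]$, let
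\[
F(m)\defn\frac1L\sum_{i=1}^L\bE\big[I(X^{(i)};X^{W_{i,m}})\big],
\]
where $W_{i,m}$ is a uniformly random subset of $[L]\setminus\{i\}$ of size $L-m$. This is the information curve of \citet{chen2025}, read backwards. For a power of two $s\le L$, let
\[
G(s)\defn F(1)+2F(2)+4F(4)+\dots+sF(s).
\]

\begin{theorem}\label{thm:lower}
Let $s\ge2$ be a power of two that divides $L$. Every schedule with $s_{\max}=s$ satisfies
\begin{align}\label{eq:refined}
\bE_M\big[\KL(p_{X_0}\parallel p_{Y_0\mid M})\big]\le G(s)+\veps_\train.
\end{align}
For every data distribution, some schedule with $s_{\max}=s$ and all $s_t\in\{s/2,s\}$ satisfies
\begin{align}\label{eq:lower}
\bE_M\big[\KL(p_{X_0}\parallel p_{Y_0\mid M})\big]\ge\tfrac18G(s)+\veps_\train.
\end{align}
\end{theorem}

In this notation, Theorem~2 of \citet{li2025breaking} has $G(s)/2$ in the upper bound and $G(s)/16$ in the lower bound. The first of these constants is too small: the example in Section~\ref{sec:example} attains equality in \eqref{eq:refined}. Their conclusion that the two bounds match up to a constant factor is unaffected.

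\section{Analysis}\label{sec:analysis}

\subsection{Preparation}\label{sec:prep}

Generate the batches by arranging $[L]$ in a uniformly random \emph{queue}: the first $s_T$ positions form $D_T$, the next $s_{T-1}$ form $D_{T-1}$, and so on. For each position $i$, define
\[
A_i\defn\{\text{positions ahead of }i\},\qquad B_i\defn\{\text{positions in batches ahead of the batch of }i\}.
\]
Thus $B_i=M_t^\setc$ for $i\in D_t$, and $B_i$ is obtained from $A_i$ by dropping at most $s_{\max}-1$ positions from its end. For $S\subseteq[L]\setminus\{i\}$, put
\[
I_i(S)\defn I(X^{(i)};X^S)=\bE_X\bigg[\log\frac{p_i^\star(X^{(i)}\mid X^S)}{p_{X^{(i)}}(X^{(i)})}\bigg],
\qquad
e_i(S)\defn\bE_X\bigg[\log\frac{p_i^\star(X^{(i)}\mid X^S)}{\wh p_i(X^{(i)}\mid X^S)}\bigg].
\]
The mutual information $I_i(S)$ is nonnegative and nondecreasing in $S$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

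\paragraph{Step 1: Expanding the error.}
For a fixed queue, the chain rule gives $p_{X_0}(x)=\prod_i p_i^\star(x^{(i)}\mid x^{A_i})$ on the support of $p_{X_0}$, while \eqref{eq:sampling} gives $p_{Y_0\mid M}(x)=\prod_i\wh p_i(x^{(i)}\mid x^{B_i})$. Hence
\begin{align}\label{eq:expand}
\KL(p_{X_0}\parallel p_{Y_0\mid M})=\sum_{i=1}^L\big[I_i(A_i)-I_i(B_i)\big]+\sum_{i=1}^Le_i(B_i).
\end{align}
Given $M_t$, each of its elements lies in $D_t$ with probability $s_t/|M_t|$. By Definition~\ref{def:train}, therefore,
\begin{align}\label{eq:train}
\bE\sum_{i=1}^Le_i(B_i)=\sum_{t=1}^T\bE\bigg[\frac{s_t}{|M_t|}\sum_{i\in M_t}e_i(M_t^\setc)\bigg]=\veps_\train.
\end{align}

\paragraph{Step 2: Jumping the queue.}
Fix $i$ and let $d\defn s_{\max}-1$. Keeping the other positions in order, move $i$ forward by $d$ places cyclically, so that the set $A_i'$ now ahead of it has size $(|A_i|-d)\bmod L$. The sets $A_i$ and $B_i$ still refer to the original queue. Then
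\begin{align}\label{eq:key}
\bE\big[I_i(A_i)-I_i(B_i)\big]
\numpf{i}{=}\bE\big[I_i(A_i')-I_i(B_i)\big]
\numpf{ii}{\le}\bE\big[I_i(A_i')\,\ind\{|A_i|<d\}\big]
\numpf{iii}{\le}\frac dL\,I(X^{(i)};X^{(-i)}).
\end{align}
Here (i) holds because the move is a bijection on queues, so $A_i'$ has the law of $A_i$. For (ii), if $|A_i|\ge d$, then $A_i'$ is $A_i$ without its last $d$ positions, so $A_i'\subseteq B_i$; otherwise we use $I_i(B_i)\ge0$. For (iii), $|A_i|$ is uniform on $\{0,\dots,L-1\}$ and $A_i'\subseteq[L]\setminus\{i\}$.

Taking expectations in \eqref{eq:expand} and inserting \eqref{eq:train} and \eqref{eq:key} proves \eqref{eq:main}. \qed

\begin{remark}[Position-dependent schedules]\label{rem:nonuniform}
The argument does not need the positions to be treated alike. Suppose that each $i$ independently joins $D_t$ with probability $\pi_i(t)$, and let $\delta_i\defn\max_t\pi_i(t)$. Then, for $\wh p=p^\star$,
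\[
\bE_M\big[\KL(p_{X_0}\parallel p_{Y_0\mid M})\big]\le\sum_{i=1}^L\delta_i\,I(X^{(i)};X^{(-i)}).
\]
To see this, cut $[0,1)$ into consecutive half-open intervals of lengths $\pi_i(T),\dots,\pi_i(1)$, and let an independent uniform point $U_i$ select the batch of $i$. Form the queue batch by batch, breaking ties by index, so that \eqref{eq:expand} holds with $e_i=0$. Define $A_i'$ by replacing $U_i$ with $(U_i-\delta_i)\bmod1$. This preserves the law of the queue. Unless $U_i<\delta_i$, it puts $i$ in a strictly earlier batch, so that $A_i'\subseteq B_i$. Thus \eqref{eq:key} holds with the event $\{U_i<\delta_i\}$ in place of $\{|A_i|<d\}$, and $\delta_i$ in place of $d/L$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:expand} and \eqref{eq:train}, the expected KL error of a schedule equals $\mathcal E+\veps_\train$, where
\[
\mathcal E\defn\sum_{i=1}^L\bE\big[I_i(A_i)-I_i(B_i)\big].
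\]
Consider the move of Step~2 for any $1\le d<L$. For each $m\in[d]$, the event $|A_i|=d-m$ has probability $1/L$. Conditionally on it, $A_i'$ is a uniform subset of $[L]\setminus\{i\}$ of size $L-m$. Consequently,
\begin{align}\label{eq:wrap}
\sum_{i=1}^L\bE\big[I_i(A_i')\,\ind\{|A_i|<d\}\big]=\sum_{m=1}^dF(m).
\end{align}
Also, $F$ is nonnegative and nonincreasing, because the sets $W_{i,m}$ can be taken to be nested.

\subsubsection{Lower bound analysis}
Take $d=s/2$. Cut the same queue according to the two schedules $(s,\dots,s)$ and $(d,s,\dots,s,d)$, and mark quantities for the second with a tilde. Suppose that $kd\le|A_i|<(k+1)d$ for an integer $k$. If $k=0$, then $B_i$ and $\wt B_i$ are empty. If $k\ge1$, they are initial segments of the queue of sizes $kd$ and $(k-1)d$, in some order, so the larger lies in $A_i$ and the smaller in $A_i'$. In both cases,
\[
I_i(B_i)+I_i(\wt B_i)\le I_i(A_i)+I_i(A_i')\,\ind\{|A_i|\ge d\}.
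\]
Since $A_i'$ has the law of $A_i$, taking expectations and using \eqref{eq:wrap} gives $\mathcal E+\wt{\mathcal E}\ge\sum_{m=1}^dF(m)$. Moreover, $2^jF(2^j)\le2\sum_{2^{j-1}<m\le2^j}F(m)$ for $0\le j\le\log_2s$, and so
\[
G(s)\le2\sum_{m=1}^sF(m)\le4\sum_{m=1}^dF(m)\le8\max\{\mathcal E,\wt{\mathcal E}\}.
\]
One of the two schedules therefore satisfies \eqref{eq:lower}. If $L>s$, both have $s_{\max}=s$. If $L=s$, every $B_i$ is empty, so $\mathcal E\ge\wt{\mathcal E}$ and we may choose the first.

\subsubsection{Upper bound analysis}
Take $d=s-1$ and stop after (ii) in \eqref{eq:key}. By \eqref{eq:wrap}, $\mathcal E\le\sum_{m=1}^{s-1}F(m)$. The terms with $2^j\le m<2^{j+1}$ contribute at most $2^jF(2^j)$, so $\mathcal E\le G(s)$. \qed

\section{An exact example}\label{sec:example}

Let $L\ge2$, let all tokens be copies of one fair bit, and take $\wh p=p^\star$. The sampler fills its first batch with $s_T$ independent fair bits. If they agree, every later token copies them. Each of the two constant sequences is thus produced with probability $2^{-s_T}$, and
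\[
\KL(p_{X_0}\parallel p_{Y_0\mid M})=(s_T-1)\log2.
\]
Since $I(X^{(i)};X^{(-i)})=\log2$ for all $i$, equality holds in \eqref{eq:main} whenever $s_T=s_{\max}$.

Now take $L=s=4$ and $T=1$. Then $F(1)=F(2)=\log2$ and $F(4)=0$, so $G(4)=3\log2$ equals the sampling error. Hence $G(s)$ in \eqref{eq:refined} cannot be replaced by any smaller multiple of itself.

\section{Discussion}

The factor $(s_{\max}-1)/L$ in the sampling guarantee is the probability that a given token is too close to the front of the queue to move forward by $s_{\max}-1$ places. More generally, the proof applies to any unmasking rule that is chosen independently of the token values. If a copy of $A_i$ can be coupled to lie inside $B_i$ except with probability $\delta_i$, then token $i$ contributes at most $\delta_iI(X^{(i)};X^{(-i)})$ beyond its prediction error. Confidence-based decoders fall outside this argument, since their batches depend on the values already drawn. It would be interesting to know whether a similar coupling can shorten their analysis.

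\end{document}
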